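# Limits of Layer-Local Coefficient Sharing in Natural Gradient Descent on Linearized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Natural gradient descent is insensitive to conditioning, but it solves a linear system at every step. The fast natural gradient descent (FNGD) method of Ou et al. avoids this cost. Each layer computes one coefficient per sample from its own Gram matrix and reuses these coefficients in every epoch. We ask how fast this design can be when the formula for the coefficients is arbitrary but common to all layers.

We study full-batch least squares on a linearized network with $L\ge2$ layers. In each layer, the squared norms of the per-sample output gradients lie in $[1,\kappa]$, and their correlation matrix is within $c\in(0,1)$ of the identity in spectral norm. Convergence time is measured by the worst-case spectral radius. For formulas that ignore the order of the samples, the optimal time over unrestricted sample sizes is $\kappa^{\gamma}$, up to a factor $O(\log\kappa)$ for fixed $L$ and $c$. The exponent $\gamma$ is explicit. It equals $1/2$ exactly when $c\sqrt L\le1$, and $1-\gamma\sim2\operatorname{arccosh}(1/c)/\ln L$ as $L\to\infty$. For arbitrary formulas with a preset step size and at least $\kappa$ samples, the time is at least $\frac\kappa2(c^2/72)^{\lceil\log_L\kappa\rceil}$. On the same instances, giving up either sharing or locality makes the time independent of $\kappa$.

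## I. Introduction

Gradient descent needs a number of epochs proportional to the condition number of the problem. Natural gradient descent (NGD) [2] removes this dependence for networks close to their linearization [3]. Practical variants such as KFAC [4] treat the layers separately, and this layer-wise approximation can preserve the fast rate [5]. It still requires repeated matrix inversions.

Ou, Zhu, Huang and Liu [1] write the layer-wise natural gradient as a weighted sum of per-sample gradients. Their method, FNGD, computes the weights once and then trains at about the cost of gradient descent. Its coefficients are *shared* across epochs. They are also *layer-local*: a layer obtains them from its own Gram matrix alone.

One might hope to improve FNGD with a better damping or a different formula for the coefficients. We determine the limits of such improvements on a class of problems where reweighting should work well. Within each layer, the directions of the per-sample gradients are well conditioned, and only their lengths vary. Each layer alone is therefore repaired by one weight per sample. However, layers that repair themselves independently can make the network diverge. Stability limits how much each layer may do, and the limit tightens with depth. Table I summarizes the outcome.

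**TABLE I.** Worst-case time in the linearized full-batch model of Section III. Hidden constants depend on $L$ and $c$.

| Method | Shared | Layer-local | Time |
|---|---|---|---|
| Undamped layer-wise NGD | no | yes | $1$ |
| Jacobi weights of the summed Gram matrix | yes | no | $\le1/(1-c)$ |
| Gradient descent | yes | yes | $O(\kappa)$ |
| Fractional normalization (Theorem 1) | yes | yes | $O(\kappa^\gamma\log\kappa)$ |
| Any symmetric rule, including FNGD (Theorem 2) | yes | yes | $\Omega(\kappa^\gamma)$ |

Within this model, our contributions are the following.

- We find the optimal exponent $\gamma(L,c)$ for local rules that treat the samples symmetrically. It is attained by dividing each per-sample gradient by a fractional power of its output-gradient norm.
- We prove a lower bound for arbitrary local rules, which may be discontinuous or depend on the order of the samples. If $\kappa$ is polynomial in $L$, $c$ is fixed and there are at least $\kappa$ samples, no such rule with a preset step size beats gradient descent by more than a constant factor.
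- We give a two-sample example on which full-batch FNGD diverges for every positive learning rate, although the convergence assumptions of [1] hold.

## II. Related Work

The analyses in [3], [5] apply an inverse Gram or Fisher matrix to the current residual at every step. So does the proof of Theorem 1 in [1]. They give no rate for a frozen coefficient vector.

The closest observation we know comes from private training. Bu et al. [6] show that layer-wise clipping replaces the tangent kernel by a sum of products of layer kernels and diagonal matrices, and that this sum need not have positive eigenvalues. The possibility of instability is thus due to them. Convergence upper bounds for group-wise clipping that worsen with the number of groups appear in [7]. These works study particular weighting formulas. We know of no earlier lower bound over all layer-local formulas.

Diagonal preconditioning [8], [9] chooses a scaling with the whole matrix in view, and it solves our instances at once. Matrix-vector lower bounds [10] restrict access to the matrix, whereas our rules see their own layer completely. Designing each component from a local model and judging it in the worst case is an idea from control with limited model information [11], [12], where it is studied for linear-quadratic costs. Our upper bound uses the diagonal-scaling small-gain technique of robust control [13].

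## III. Preliminaries

### A. Notation

Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\rho(\cdot)$ for the spectral radius, and $\mathbf 1$ for the all-ones vector. Powers, quotients and scalar functions of vectors act entrywise. Throughout, $L\ge2$, $\kappa>1$ and $0<c<1$.

### B. Coefficient Sharing

A linearized network on $M$ samples has residual $\mathbf r=\sum_{l=1}^L\mathbf J_l^{\mathrm T}\mathbf w_l-\mathbf y$. Layer $l$ has Gram matrix $\mathbf G_l=\mathbf J_l^{\mathrm T}\mathbf J_l$. Under the squared loss, its per-sample loss gradients are the columns of $\mathbf U_l=\mathbf J_l\operatorname{diag}(\mathbf r)$.

Fix coefficient vectors $\mathbf d_l\in\mathbb R^M$, which include the learning rate. The full-batch update $\mathbf w_l\leftarrow\mathbf w_l-\mathbf U_l\mathbf d_l$ gives

$$
\mathbf r_{k+1}=(\mathbf I-\mathbf A)\mathbf r_k,\qquad \mathbf A=\sum_{l=1}^L\mathbf G_l\mathbf D_l,\qquad \mathbf D_l=\operatorname{diag}(\mathbf d_l). \tag{1}
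$$

Each coefficient stays attached to its sample. The coefficients of FNGD simplify to

$$
\mathbf d_l=\eta\,(M\lambda\mathbf I+\mathbf U_l^{\mathrm T}\mathbf U_l)^{-1}\mathbf 1, \tag{2}
$$

evaluated at the initial residual $\mathbf r_0$.

### C. Local Rules

Let $\mathcal G_M(\kappa,c)$ be the set of matrices

$$
\mathbf G=\mathbf S(\mathbf I+\mathbf E)\mathbf S,\qquad \mathbf S=\operatorname{diag}(s_1,\dots,s_M),\qquad 1\le s_m\le\sqrt\kappa,
$$

where $\mathbf E$ is symmetric, has zero diagonal and satisfies $\|\mathbf E\|\le c$. We call $s_m$ the *scale* of sample $m$.

A *local rule* is any function $\mathbf d:\mathcal G_M(\kappa,c)\to\mathbb R^M$, used as $\mathbf d_l=\mathbf d(\mathbf G_l)$. It may depend on $M,L,\kappa,c$. It is *symmetric* if $\mathbf d(\mathbf P\mathbf G\mathbf P^{\mathrm T})=\mathbf P\mathbf d(\mathbf G)$ for every permutation matrix $\mathbf P$. It has *time* $T\ge1$ if

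$$
\rho(\mathbf I-\mathbf A)\le1-1/T\qquad\text{for all }\mathbf G_1,\dots,\mathbf G_L\in\mathcal G_M(\kappa,c). \tag{3}
$$

Our lower bounds cover formulas that also use $\mathbf r_0$, by fixing $\mathbf r_0=\mathbf 1$. Then (2) is a symmetric local rule, both with constant damping and with the damping $\lambda=\alpha\|\mathbf U_l^{\mathrm T}\mathbf U_l\|_{\mathrm F}$ of [1].

The spectral radius is the asymptotic rate from almost every residual, and hence after a generic, arbitrarily small perturbation of $\mathbf r_0$. Some robustness of this kind must be required. Otherwise the coefficients $\mathbf G_l^{-1}\mathbf 1/L$ would succeed by storing the solution for one particular residual.

The first three rows of Table I are immediate. The NGD step $\mathbf w_l\leftarrow\mathbf w_l-\mathbf J_l\mathbf G_l^{-1}\mathbf r/L$ annihilates every residual. Since $(1-c)\mathbf S_l^2\preceq\mathbf G_l\preceq(1+c)\mathbf S_l^2$, the nonlocal choice $\mathbf D_l=(\sum_j\mathbf S_j^2)^{-1}$ gives $\rho(\mathbf I-\mathbf A)\le c$. The constant coefficient $1/((1+c)L\kappa)$ has time $\kappa(1+c)/(1-c)$.

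## IV. Proposed Rule

### A. Fractional Normalization

For $a\in[1/2,1]$, consider the symmetric local rule

$$
d_m=\frac{s_m^{1/a-2}}{L\,\kappa^{1/(2a)}}. \tag{4}
$$

It is gradient descent at $a=1/2$, and it normalizes each per-sample output gradient at $a=1$. It needs only the diagonal of the Gram matrix.

### B. Setting of the Exponent

Define

$$
\Gamma_L(a)=\sup\Big\{\|\mathbf p^{a}\|\,\|\mathbf p^{1-a}\|:\ \mathbf p\in(0,\infty)^L,\ \textstyle\sum_jp_j=1\Big\}.
$$

The Cauchy–Schwarz and Hölder inequalities give $1\le\Gamma_L(a)\le L^{a-1/2}$ on $[1/2,1]$. Also $\Gamma_L(1/2)=1$ and $\Gamma_L(1)=\sqrt L$. As a finite-valued supremum of continuous convex functions, $\Gamma_L$ is convex and lower semicontinuous, hence continuous on this interval. Its minimum is at $1/2$, so it is nondecreasing. Set

$$
a_*=\max\{a\in[1/2,1]:c\,\Gamma_L(a)\le1\},\qquad \gamma=\gamma(L,c)=\frac1{2a_*}. \tag{5}
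$$

Then $1/2\le\gamma<1$, and $\gamma=1/2$ exactly when $c\sqrt L\le1$.

**Proposition 1.** For fixed $c$ and $L\to\infty$,
$$
\gamma(L,c)=1-\frac{2\operatorname{arccosh}(1/c)+o(1)}{\ln L}.
$$

## V. Convergence

All results use the following two assumptions.

**Assumption 1.** The network is linear in its parameters and is trained on the squared loss by the full-batch iteration (1).

**Assumption 2.** Every $\mathbf G_l$ belongs to $\mathcal G_M(\kappa,c)$.

Any such tuple is realized by $\mathbf J_l=\mathbf G_l^{1/2}$. The Jacobian is constant, and the eigenvalues of each $\mathbf G_l$ lie in $[1-c,(1+c)\kappa]$. Both convergence assumptions of [1] therefore hold.

**Theorem 1.** Let $\delta=1/(1+\ln\kappa)$ and $a=(1-\delta)a_*+\delta/2$. For every $M$, rule (4) has time
$$
T=\frac{2(1+\ln\kappa)}{1-c}\,\kappa^\gamma .
$$
Moreover, $\|\mathbf r_k\|\le\kappa^{1/4}\sqrt L\,(1-1/T)^k\|\mathbf r_0\|$ for all $\mathbf r_0$ and $k$.

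No symmetric use of the off-diagonal entries, by inversion or otherwise, improves the exponent.

**Theorem 2.** There is a constant $C=C(L,c)>0$ with the following property. If for every $M$ some symmetric local rule on $\mathcal G_M(\kappa,c)$ has time $T$, then
$$
T\ge\kappa^\gamma/C .
$$
This remains true if $\mathbf A$ in (3) may be multiplied by a positive learning rate tuned to each instance.

The proof of Theorem 2 uses a very large number of samples. The next bound needs neither symmetry nor, in part (a), a large sample. Here the learning rate is part of the rule.

**Theorem 3.** (a) If $M\ge\kappa$, every local rule with time $T$ satisfies
$$
T\ge\max\Big\{\frac{c\sqrt\kappa}5,\ \frac\kappa2\Big(\frac{c^2}{72}\Big)^{\lceil\log_L\kappa\rceil}\Big\}.
$$

(b) Allow a different rule in each layer, and require (3) whenever any nonempty subset of the layers is trained and the others are frozen. If $h$ is a positive integer with $h\kappa^{1/h}\le L$ and $M\ge2^{Lh}\kappa$, then $T\ge\frac\kappa2(c^2/72)^h$.

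In particular, $T\ge c^2\kappa/144$ in part (a) when $L\ge\kappa$. The subset condition in (b) cannot simply be dropped, since one could then train only the first layer, with Jacobi weights.

**Corollary 1.** Add a momentum term $\beta(\mathbf r_k-\mathbf r_{k-1})$, with constant real $\beta$, to (1). Define time by the spectral radius of the resulting recurrence. Then Theorems 2 and 3 hold with $2T^2$ in place of $T$ in their conclusions.

The proofs are in the Appendices.

## VI. Example

Formula (2) can fail on a very small instance. Take $M=2$, $L=4$, $\mathbf r_0=\mathbf 1$ and
$$
\mathbf G_1=\mathbf G_2=\mathbf G_3=\begin{pmatrix}68&8\\8&5\end{pmatrix},\qquad \mathbf G_4=\begin{pmatrix}5&8\\8&68\end{pmatrix}.
$$
Each matrix has eigenvalues $4$ and $69$, so the damping prescribed in Theorem 1 of [1] is $M\lambda=4$. The coefficients are positive. They equal $\frac\eta{584}(1,64)$ in the first three layers and $\frac\eta{584}(64,1)$ in the last. Thus
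$$
\mathbf A=\frac\eta{584}\begin{pmatrix}524&1544\\536&1028\end{pmatrix}.
$$
The determinant is negative, so $\mathbf A$ has one negative and one positive eigenvalue. The row sums differ, so $\mathbf 1$ has a nonzero component along both eigenvectors. Hence $\|\mathbf r_k\|\to\infty$ for every $\eta>0$. The convergence guarantee of [1] therefore does not extend to the iteration with frozen coefficients.

## VII. Conclusion

On our class of linearized networks, sharing and locality are each harmless alone. Together they cost symmetric rules a factor $\kappa^{\gamma(L,c)}$, and the exponent tends to that of gradient descent as the depth grows. Summing $M$ squared norms across the layers, once, removes this cost.

These are worst-case, full-batch results, and they make no claim about the shuffled mini-batch experiments of [1]. The logarithmic gap between Theorems 1 and 2 remains open. So does the exact exponent for nonsymmetric rules when $c\sqrt L>1$.

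## Appendix A: Proof of Theorem 1

In all appendices we write $q_m=s_m^2d_m$ and $\mathbf Q=\operatorname{diag}(q_m)$, so that

$$
\mathbf G\mathbf D=\mathbf Q+\mathbf S\mathbf E\mathbf S^{-1}\mathbf Q. \tag{6}
$$

Under rule (4), $\mathbf S_l$ is a scalar multiple of $\mathbf Q_l^a$. Hence $\mathbf G_l\mathbf D_l=\mathbf Q_l+\mathbf Q_l^a\mathbf E_l\mathbf Q_l^{1-a}$. Define the positive diagonal matrices
$$
\mathbf Z=\sum_l\mathbf Q_l,\quad \mathbf P_l=\mathbf Z^{-1}\mathbf Q_l,\quad \mathbf X=\Big(\sum_l\mathbf P_l^{2a}\Big)^{1/2},\quad \mathbf Y=\Big(\sum_l\mathbf P_l^{2-2a}\Big)^{1/2}.
$$
We have $\kappa^{-1/(2a)}\mathbf I\preceq\mathbf Z\preceq\mathbf I$. Since $\sum_l\mathbf P_l=\mathbf I$, we also have $\mathbf X\mathbf Y\preceq\Gamma_L(a)\mathbf I$.

Put $\mathbf V=\mathbf X^{1/2}\mathbf Y^{-1/2}$ and $\mathbf W=\mathbf Z^{a-1/2}\mathbf V$. Then
$$
\mathbf W^{-1}\mathbf A\mathbf W=\mathbf Z+\mathbf Z^{1/2}\mathbf B\mathbf Z^{1/2},\qquad \mathbf B=\sum_l\mathbf V^{-1}\mathbf P_l^a\mathbf E_l\mathbf P_l^{1-a}\mathbf V.
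$$
For unit vectors $\mathbf u,\mathbf v$, Cauchy–Schwarz gives
$$
|\mathbf u^{\mathrm T}\mathbf B\mathbf v|\le c\sum_l\|\mathbf P_l^a\mathbf V^{-1}\mathbf u\|\,\|\mathbf P_l^{1-a}\mathbf V\mathbf v\|\le c\sqrt{\mathbf u^{\mathrm T}\mathbf X\mathbf Y\mathbf u}\sqrt{\mathbf v^{\mathrm T}\mathbf X\mathbf Y\mathbf v}\le\nu,
$$
where $\nu=c\Gamma_L(a)$. Convexity of $\Gamma_L$ gives $\nu\le(1-\delta)+\delta c$, that is, $1-\nu\ge\delta(1-c)$. Applying Cauchy–Schwarz again,
$$
\begin{aligned}
|\mathbf u^{\mathrm T}\mathbf W^{-1}(\mathbf I-\mathbf A)\mathbf W\mathbf v|
&\le\|(\mathbf I-\mathbf Z)^{1/2}\mathbf u\|\,\|(\mathbf I-\mathbf Z)^{1/2}\mathbf v\|+\nu\|\mathbf Z^{1/2}\mathbf u\|\,\|\mathbf Z^{1/2}\mathbf v\|\\
&\le\|\mathbf I-(1-\nu)\mathbf Z\|\le1-\delta(1-c)\kappa^{-1/(2a)}.
\end{aligned}
$$
Next,
$$
\frac1{2a}-\gamma=\frac{\delta(a_*-1/2)}{2aa_*}\le\frac\delta2,
$$
so $\kappa^{1/(2a)}\le e^{1/2}\kappa^\gamma\le2\kappa^\gamma$. Thus $\|\mathbf W^{-1}(\mathbf I-\mathbf A)\mathbf W\|\le1-1/T$, which proves (3).

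Finally, the diagonal entries of $\mathbf X$ lie in $[L^{-1/2},1]$ and those of $\mathbf Y$ in $[1,L^{1/2}]$. So $\mathbf V$ has condition number at most $\sqrt L$. That of $\mathbf Z^{a-1/2}$ is at most $\kappa^{1/4}$. The bound on $\|\mathbf r_k\|$ follows. ∎

## Appendix B: Proof of Theorem 2

The lower bounds use (3) only through this consequence:

$$
\text{every real eigenvalue of every }\mathbf A\text{ lies in }[1/T,\,2]. \tag{7}
$$

**Lemma 1.** Under (7), $1/(LT)\le q_m(\mathbf G)\le2/L$ for every $\mathbf G$ and $m$.

*Proof.* Let every layer have Gram matrix $\mathbf G$. Then $\mathbf A=L\mathbf G\mathbf D$ is similar to the symmetric matrix $L\mathbf G^{1/2}\mathbf D\mathbf G^{1/2}$. All its eigenvalues are therefore real and lie in $[1/T,2]$, so $\mathbf D\succ0$. Now $\mathbf A$ is also similar to $L\mathbf D^{1/2}\mathbf G\mathbf D^{1/2}$. The diagonal entries of this symmetric matrix are $Lq_m$, and they lie between its extreme eigenvalues. ∎

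The rest of this appendix uses only two facts: the real eigenvalues of $\mathbf A$ are positive, and for each $\mathbf G$ the $q_m$ are positive with ratios at most $2T$. Both survive a learning rate tuned to the instance.

A rule can inspect $\mathbf E$, so it could respond differently to different tests. We therefore build one Gram matrix that contains all the tests on mutually orthogonal subspaces.

**Lemma 2.** Under the hypothesis of Theorem 2, for every $c'\in(0,c)$ there is a continuous function $q:[1,\sqrt\kappa]\to(0,\infty)$ with $\max q/\min q\le2T$ such that

$$
\sum_{j=1}^Lq(s_j)\ge c'\,\|\mathbf s\|\,\|q(\mathbf s)/\mathbf s\|\qquad\text{for all }\mathbf s\in[1,\sqrt\kappa]^L. \tag{8}
$$

*Proof.* Choose $\varepsilon>0$ with $(c-\varepsilon)/(1+\varepsilon)^2\ge c'$.

*The matrix.* Let $\mathcal S\subset[1,\sqrt\kappa]$ be a finite grid that contains both endpoints and has consecutive ratios at most $1+\varepsilon$. Call the elements of $\mathcal X=\mathcal S\times\{1,\dots,L\}$ *slots*. The slot $(s,j)$ has scale $s$.

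Let $\mathcal N=-\mathcal N$ be a finite $\varepsilon$-net inside the set of symmetric $L\times L$ matrices of norm at most $c$. Let $\mathcal F$ be the set of all $\mathcal X\times\mathcal X$ matrices obtained by writing a member of $\mathcal N$ on an ordered $L$-tuple of distinct slots, with zeros elsewhere. This set is closed under negation and under permutations of the slots.

Let $\Omega=\{\pm1\}^{\mathcal F}$. The vectors $\boldsymbol\chi_{\mathbf F}\in\mathbb R^\Omega$ defined by $\boldsymbol\chi_{\mathbf F}(\omega)=\omega_{\mathbf F}/\sqrt{|\Omega|}$ are orthonormal. Take $\mathcal X\times\Omega$ as the set of samples, give each sample the scale of its slot, and set
$$
\mathbf E=\sum_{\mathbf F\in\mathcal F}\mathbf F\otimes\boldsymbol\chi_{\mathbf F}\boldsymbol\chi_{\mathbf F}^{\mathrm T}.
$$
Orthonormality gives $\|\mathbf E\|\le c$. The diagonal of $\mathbf E$ vanishes because $\sum_{\mathbf F}\mathbf F=0$. Hence $\mathbf G=\mathbf S(\mathbf I+\mathbf E)\mathbf S$ belongs to the class.

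*The coefficients depend only on the scale.* The entry of $\mathbf E$ at $((x,\omega),(x',\omega'))$ is
$$
|\Omega|^{-1}\sum_{\mathbf F}F_{xx'}\,\omega_{\mathbf F}\,\omega'_{\mathbf F}.
$$
Two kinds of sample permutations therefore preserve $\mathbf G$. The first multiplies $\omega$ entrywise by a fixed sign vector. The second applies a scale-preserving permutation of the slots, together with the permutation it induces on the coordinates of $\omega$. Together they act transitively on the samples of each scale. By symmetry of the rule, $q_m(\mathbf G)=q(s_m)$ for a positive function $q$ on $\mathcal S$ with ratios at most $2T$.

*The test.* Fix $\mathbf s\in\mathcal S^L$ and put $\mathbf u=q(\mathbf s)/\mathbf s$. Some symmetric orthogonal matrix $\mathbf R$ maps $\mathbf u/\|\mathbf u\|$ to $\mathbf s/\|\mathbf s\|$. Choose $\mathbf F_0\in\mathcal N$ within $\varepsilon$ of $-c\mathbf R$. Then
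$$
\mathbf s^{\mathrm T}\mathbf F_0\mathbf u\le-(c-\varepsilon)\|\mathbf s\|\,\|\mathbf u\|.
$$
Let $\mathbf F\in\mathcal F$ be $\mathbf F_0$ written on the distinct slots $x_j=(s_j,j)$. Let $\mathbf z$ be the indicator vector of these slots, and let $\boldsymbol\Pi$ permute them cyclically while fixing the others. Use the layers
$$
\mathbf G_l=(\boldsymbol\Pi^l\otimes\mathbf I)\,\mathbf G\,(\boldsymbol\Pi^l\otimes\mathbf I)^{\mathrm T},\qquad l=1,\dots,L.
$$
By symmetry, $\mathbf G_l\mathbf D_l$ is the same conjugate of $\mathbf G\mathbf D$. By (6), $\mathbf G\mathbf D(\mathbf z\otimes\boldsymbol\chi_{\mathbf F})=\mathbf z'\otimes\boldsymbol\chi_{\mathbf F}$, where $\mathbf z'$ is supported on the slots $x_j$ and
$$
z'_{x_j}=q(s_j)+s_j(\mathbf F_0\mathbf u)_j.
$$
We have $\boldsymbol\Pi\mathbf z=\mathbf z$ and $\sum_l\boldsymbol\Pi^l\mathbf z'=(\sum_jz'_{x_j})\mathbf z$. So $\mathbf z\otimes\boldsymbol\chi_{\mathbf F}$ is an eigenvector of $\mathbf A$ with eigenvalue $\sum_jq(s_j)+\mathbf s^{\mathrm T}\mathbf F_0\mathbf u$. This eigenvalue must be positive. Thus (8) holds on the grid with constant $c-\varepsilon$.

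*Interpolation.* Extend $q$ linearly between grid points. For any $\mathbf s\in[1,\sqrt\kappa]^L$, the vector $q(\mathbf s)$ is a convex combination of the vectors $q(\mathbf s')$, where $\mathbf s'$ rounds each coordinate to an adjacent grid point. Each such $\mathbf s'$ satisfies
$$
\sum_jq(s'_j)\ge(c-\varepsilon)\|\mathbf s'\|\,\|q(\mathbf s')/\mathbf s'\|\ge c'\|\mathbf s\|\,\|q(\mathbf s')/\mathbf s\|.
$$
Convexity of the norm gives (8). ∎

It remains to show that (8) forces $q$ to grow as much as the critical power $s^{1/a_*}$. Take $c'\in[c/2,c)$ and set
$$
H=\tfrac12\ln\kappa,\qquad \tau(\sigma)=\ln\frac{q(e^\sigma)}{q(1)},\qquad \Delta=\tau(H)\le\ln(2T),\qquad K=\ln\frac{2L}c .
$$
Applying (8) to $(s,s',\dots,s')$ gives $L\max\{q(s),q(s')\}\ge c's\,q(s')/s'$. Hence

$$
\sigma-\sigma'\le K+\max\{0,\tau(\sigma)-\tau(\sigma')\}\qquad(\sigma,\sigma'\in[0,H]). \tag{9}
$$

In particular $H\le K+\ln(2T)$, which proves the theorem when $a_*=1$.

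Now let $a_*<1$, so that $c\Gamma_L(a_*)=1$. The supremum defining $\Gamma_L(a_*)$ is attained at some $\mathbf p$ in the closed simplex. This $\mathbf p$ has no zero coordinate. Indeed, moving mass $\xi$ to a zero coordinate would raise $\sum_jp_j^{2-2a_*}$ by $\xi^{2-2a_*}-O(\xi)$ and change $\sum_jp_j^{2a_*}$ by $O(\xi)$. Since $2-2a_*<1$, the product would increase.

Put $y_j=\ln(p_j/\min_ip_i)$, $Y=\max_jy_j$ and $B=K+Y$. These depend only on $L$ and $c$. If $\Delta\le Y$, then (9) gives $H\le B$, and the theorem follows from $T\ge1$. So assume $\Delta'=\Delta-Y>0$.

For $u\in[0,\Delta]$, let $\varphi(u)$ be the least $\sigma\in[0,H]$ with $\tau(\sigma)=u$. By the intermediate value theorem, $\varphi$ is well defined and increasing. For $0\le u\le Y$, inequality (9) gives $\varphi(u)\le B$ and $\varphi(\Delta'+u)\ge H-B$. Therefore

$$
H-2B\le\varphi(\Delta'+u)-\varphi(u)\le H. \tag{10}
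$$

Define
$$
\Phi(\mathbf x)=\tfrac12\ln\sum_je^{2x_j}+\tfrac12\ln\sum_jp_j^2e^{-2x_j}.
$$
This function is convex and is unchanged by adding a multiple of $\mathbf 1$ to $\mathbf x$. For $u\in[0,\Delta']$, let $x_j(u)=\varphi(u+y_j)$. The values $q(e^{x_j(u)})$ are proportional to $p_j$, so (8) says that $\Phi(\mathbf x(u))\le\ln(1/c')$. By Jensen's inequality, the average $\bar{\mathbf x}$ of $\mathbf x(u)$ over $[0,\Delta']$ satisfies the same bound. Moreover,
$$
\bar x_j-\frac1{\Delta'}\int_0^{\Delta'}\varphi(u)\,du=\frac1{\Delta'}\int_0^{y_j}\big[\varphi(\Delta'+u)-\varphi(u)\big]\,du=\hat a\,y_j-\epsilon_j,
$$
where $\hat a=H/\Delta'$ and, by (10), $0\le\epsilon_j\le2BY/\Delta'$. Adding a nonnegative vector raises $\Phi$ by at most its largest entry. Thus the function
$$
g(a)=\Phi(ay_1,\dots,ay_L)=\ln\big(\|\mathbf p^a\|\,\|\mathbf p^{1-a}\|\big)
$$
satisfies $g(\hat a)\le\ln(1/c')+2BY/\Delta'$.

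The function $g$ is convex on $\mathbb R$, with $g(1/2)=0$ and $g(a_*)=\ln(1/c)$. Hence $g(a)\ge(1+2(a-a_*))\ln(1/c)$ for $a\ge a_*$. If $\hat a\ge a_*$, we obtain
$$
2\ln(1/c)\,(H-a_*\Delta')\le\Delta'\ln(c/c')+2BY.
$$
If $\hat a<a_*$, this holds because the left side is negative. Now use $\Delta'\le\ln(2T)$ and let $c'\uparrow c$. We get
$$
H\le a_*\ln(2T)+\frac{BY}{\ln(1/c)},
$$
which is the bound $T\ge\kappa^{1/(2a_*)}/C(L,c)$. ∎

## Appendix C: Proof of Theorem 3

We use the following instability test.

**Lemma 3.** Suppose that the off-diagonal entries of $\mathbf A$ are nonpositive and that some principal submatrix has all column sums negative. Then $\mathbf A$ has a negative real eigenvalue.

*Proof.* For large $\mu$, the matrix $\mu\mathbf I-\mathbf A$ is entrywise nonnegative. The spectral radius of a nonnegative matrix is an eigenvalue, and it is at least the smallest column sum of any principal submatrix [14, Ch. 8]. Here it therefore exceeds $\mu$. ∎

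**The square-root bound in (a).** We may assume $c\sqrt\kappa>1$. Let $\mathbf G$ be the direct sum of an identity matrix and
$$
\begin{pmatrix}\kappa&-c\sqrt\kappa\\-c\sqrt\kappa&1\end{pmatrix}.
$$
Use $\mathbf G$ in $\lceil L/2\rceil$ layers, and exchange these two samples in the other layers. The two multiplicities differ by a factor of at most two.

Consider the corresponding $2\times2$ principal submatrix of $\mathbf A$. Suppose one of the samples has the large scale in $m$ layers. By (6) and Lemma 1, its column sum is at most
$$
\frac{2m}L-\frac m2\cdot\frac{c\sqrt\kappa-1}{LT}.
$$
Lemma 3 and (7) force $4T\ge c\sqrt\kappa-1$. Since $T\ge1$, we get $5T\ge c\sqrt\kappa$.

**The depth bound in (a).** Set
$$
h=\lceil\log_L\kappa\rceil,\qquad t=\kappa^{1/(2h)},\qquad b=\lfloor c^2t^2/36\rfloor,\qquad n=b+1.
$$
The claimed bound equals $\frac12(c^2t^2/72)^h$, which is below $1$ if $b=0$. So assume $b\ge1$. Then $b\ge c^2t^2/72$, $n\le t^2\le L$ and $n^h\le\kappa\le M$. It suffices to prove $T\ge b^h/2$.

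A *tree* will mean a complete rooted $b$-ary tree of height at most $h$ whose vertices are distinct samples. Its Gram matrix is defined as follows. A vertex at height $k$ above the leaves has scale $t^k$, and samples outside the tree have scale $1$. The matrix $\mathbf E$ is $-c/(2\sqrt b)$ times the adjacency matrix.

The adjacency matrix is $\mathbf N+\mathbf N^{\mathrm T}$, where the parent-to-child matrix $\mathbf N$ has orthogonal rows of norm at most $\sqrt b$. So $\|\mathbf E\|\le c$, and the Gram matrix belongs to the class. By (6) and Lemma 1, all off-diagonal entries of $\mathbf G\mathbf D$ are nonpositive. If $i'$ is the parent of $i$, then

$$
(\mathbf G\mathbf D)_{ii}=q_i,\qquad(\mathbf G\mathbf D)_{i'i}=-\frac{ct}{2\sqrt b}\,q_i\le-3q_i. \tag{11}
$$

An *extension* of a tree $\mathcal T$ is a tree that contains $\mathcal T$ as the full subtree at some vertex, possibly its root. Let $\theta_k=b^k/(LT)$. Call a tree of height $k$ with root $i$ *forcing* if the rule assigns $q_i\ge\theta_k$ on the Gram matrix of every extension. By Lemma 1, each single sample is a forcing tree of height $0$.

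**Lemma 4.** From $n$ disjoint forcing trees of height $k<h$, one can build a forcing tree of height $k+1$ on a subset of their vertices.

*Proof.* Call the trees $\mathcal T_1,\dots,\mathcal T_n$ and their roots $i_1,\dots,i_n$. Form $\mathcal T'_j$ by taking $i_j$ as the root, discarding the rest of $\mathcal T_j$, and attaching the other $b$ trees below $i_j$.

Suppose that no $\mathcal T'_j$ is forcing. For each $j$, choose an extension of $\mathcal T'_j$ whose Gram matrix $\mathbf G^{(j)}$ has $q_{i_j}(\mathbf G^{(j)})<b\theta_k$. It also extends each $\mathcal T_{j'}$ with $j'\ne j$, so $q_{i_{j'}}(\mathbf G^{(j)})\ge\theta_k$.

Use $\mathbf G^{(j)}$ in $m_j$ layers, where $m_j\in\{\lfloor L/n\rfloor,\lceil L/n\rceil\}$ and $\sum_jm_j=L$. Then $m_{j'}\ge m_j/2$ for all $j,j'$. Consider the sum of column $i_j$ in the principal submatrix of $\mathbf A$ on $\{i_1,\dots,i_n\}$. Each layer of type $j$ contributes less than $b\theta_k$. In a layer of type $j'\ne j$, the parent of $i_j$ is $i_{j'}$, so by (11) that layer contributes at most $-2\theta_k$. The column sum is therefore less than
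$$
m_jb\theta_k-2\theta_k\sum_{j'\ne j}m_{j'}\le0.
$$
This holds for every $j$, so Lemma 3 contradicts (7). ∎

Start with $n^h$ single samples, and apply Lemma 4 to groups of $n$ trees for $h$ rounds. This produces a forcing tree of height $h$. It extends itself, so Lemma 1 gives $b^h/(LT)\le2/L$. Hence $T\ge b^h/2$.

**Part (b).** Define $t,b,n$ from the given $h$, and again assume $b\ge1$. Then $hb<L$. Training a single layer and repeating the proof of Lemma 1 shows that each layer's rule has $q_m\in[1/T,2]$. Put $\theta_k=b^k/T$, and define forcing separately for each layer.

Suppose that $n$ disjoint trees of height $k<h$ are forcing for all layers in a set $\mathcal L$. Let $\mathcal L_j\subseteq\mathcal L$ consist of the layers for which $\mathcal T'_j$ is not forcing. If every $\mathcal L_j$ had at least $n$ members, we could choose distinct layers $l_j\in\mathcal L_j$. Give layer $l_j$ an extension that witnesses its failure, and freeze all other layers. The computation in Lemma 4, with every $m_j=1$, gives a contradiction. Thus some $\mathcal T'_j$ is forcing for all but at most $b$ layers of $\mathcal L$.

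Start with $(n2^L)^h\le M$ samples. After each round, the pigeonhole principle lets us keep a $2^{-L}$ fraction of the new trees, all forcing for the same set of layers. After $h$ rounds, one tree of height $h$ is forcing for at least $L-hb\ge1$ layers. Hence $b^h/T\le2$. ∎

## Appendix D: Proofs of Proposition 1 and Corollary 1

**Proposition 1.** Fix $x>0$ and put $\theta=x/\ln L$. We show that
$$
\Gamma_L(\tfrac12+\theta)^2=\sup_{\mathbf p}\Big(\sum_jp_j^{1+2\theta}\Big)\Big(\sum_jp_j^{1-2\theta}\Big)\longrightarrow\cosh^2x .
$$
For the lower bound, take $p_1=1/2$ and all other coordinates equal. The product tends to $\frac14(1+e^{-2x})(1+e^{2x})=\cosh^2x$.

For the upper bound, fix $\xi>0$ and take $L$ large enough that $2\theta<1$. Both sums are at most $e^{2x}$. Coordinates with $p_j<L^{-1-\xi}$ contribute at most $L^{-\xi}e^{2x(1+\xi)}=o(1)$ to either sum. On the remaining coordinates, $p_j^{2\theta}\in[e^{-2x(1+\xi)},1]$.

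The Kantorovich inequality [14] states that $(\sum_jp_jz_j)(\sum_jp_j/z_j)\le\cosh^2v$ whenever $p_j\ge0$, $\sum_jp_j\le1$ and $z_j\in[e^{-2v},1]$. So the product is at most $\cosh^2(x(1+\xi))+o(1)$, uniformly in $\mathbf p$. Letting $\xi\to0$ proves the limit.

Since $\Gamma_L$ is nondecreasing, it follows that $(a_*-\frac12)\ln L\to\operatorname{arccosh}(1/c)$. The proposition follows from $1-\gamma=(a_*-\frac12)/a_*$. ∎

**Corollary 1.** A real eigenvalue $\mu$ of $\mathbf A$ contributes the roots $z_1,z_2$ of $z^2-(1+\beta-\mu)z+\beta$ to the spectrum of the momentum recurrence. These roots are real or complex conjugate, and they have modulus at most $1-1/T$. Evaluating the polynomial at $z=1$ gives
$$
\mu=(1-z_1)(1-z_2)\in[T^{-2},4].
$$
After all coefficients are halved, (7) holds with $2T^2$ in place of $T$. The proofs in Appendices B and C then apply unchanged. ∎
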